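# Self-Concordance in Optimal Experiment Design via Rolle's Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that $\operatorname{Tr}(X^{-p})$ is self-concordant on $\{0\prec X\preceq\alpha I\}$ for every $p>0$. This is the theorem on which Hendrych, Besançon and Pokutta base the convergence of Frank-Wolfe methods for A-optimal design and its generalizations. The proof consists of one application of Rolle's theorem and one of the Cauchy-Schwarz inequality. It removes a factor $n^{1/4}$ from the original constant, where $n$ is the order of the matrices, and the resulting constant is optimal. The same argument shows that $\operatorname{Tr}\varphi(X)$ inherits the self-concordance constant of any scalar function $\varphi$ with $\varphi''>0$. We also shorten the proof of the accompanying sharpness theorem.

## 1 Introduction

The *Optimal Experiment Design Problem (OEDP)* asks how to spend a budget of experiments so that the parameters of a linear model are estimated as accurately as possible. Accuracy is measured by a function of the information matrix $X$, such as $-\log\det X$ or $\operatorname{Tr}(X^{-p})$.

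Hendrych et al. (2023) solve OEDP by branch-and-bound, with Frank-Wolfe algorithms at the nodes. The objectives blow up at singular matrices, so the usual analysis for Lipschitz gradients does not apply. They appeal instead to the analysis of Carderera et al. (2021) for generalized self-concordant functions. The main result that permits this is their Theorem 4: on the $n\times n$ matrices with $0\prec X\preceq\alpha I$, the function $\operatorname{Tr}(X^{-p})$ is generalized self-concordant of order $3$ with constant

$$
\frac{(p+2)\sqrt[4]{\alpha^{2p}n}}{\sqrt{p(p+1)}}. \tag{1}
$$

Our aim is a simpler proof of this theorem. Section 2 fixes the setting, and Section 3.1 contains the proof. Section 3.2 treats their Theorem 5, on sharpness. No result of their paper is used.

### 1.1 Related work

The proof of Hendrych et al. (2023) writes the second and third derivatives as traces of products of matrix powers, and bounds their ratio through a chain of trace inequalities. Those derivative formulas hold for $p=1$ and for directions commuting with $X$, but not in general; see Remark 2. The argument below therefore also closes a gap for $p\neq1$.

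The closest general result is due to Peña and Sendov (2007), in partial answer to a conjecture of Tunçel. They show that a separable self-concordant barrier gives rise to a self-concordant spectral function, at the loss of a universal factor that they bound by $22$. Such a loss is too large to give (1) unless $n\ge 22^4$. Faybusovich and Tsuchiya (2017) and Coey et al. (2023) build self-concordant barriers from $\operatorname{Tr}\varphi(X)$ when $\varphi'$ is matrix monotone. This hypothesis fails for $\varphi(t)=t^{-p}$, for every $p>0$.

Three ingredients of our proof are classical. The derivative formulas are those of Daleckii and Krein (1965). The view of scalar self-concordance as a bound on the slope of $(\varphi'')^{-1/2}$ comes from Nesterov and Nemirovskii (1994), and our last step imitates their proof for $-\log\det$. The link between these ingredients is Lemma 2, of which we know no earlier statement. It is in the spirit of the familiar comparison of a curve with the circle through three of its points.

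For sharpness, we combine strong convexity with the bound of Hoffman (1952). This is a standard scheme (Beck and Shtern, 2017; Braun et al., 2022), and Hendrych et al. use it too. For the D-criterion, see also the linear convergence analysis of Zhao (2023).

### 1.2 Contribution

**A scalar proof of self-concordance.** We reduce the theorem to an inequality between divided differences at three real points, which follows from Rolle's theorem. No estimates of matrix powers are needed. The exponent $p$ enters only in differentiating the scalar function $t^{-p}$.

**The optimal constant.** The reduction loses nothing. It removes the factor $n^{1/4}$ from (1), and it replaces the factor $22$ of Peña and Sendov by $1$.

**Sharpness on the whole relaxation.** One Hessian formula and one scalar inequality replace the three strong convexity lemmas of the original proof. No bound on the condition number is needed, so the result holds on the full feasible polytope.

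### 1.3 Notation

We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, $\preceq$ for the Loewner order and $\|\cdot\|_F$ for the Frobenius norm. For $\alpha>0$, let $\mathcal D_\alpha=\{X\in\mathbb S^n\mid 0\prec X\preceq\alpha I\}$. The $r$-th derivative of $F$ at $X$ is the multilinear form $D^rF(X)$.

The divided differences of a $C^2$ function $\psi$ on an interval are

$$
\psi[a,b]=\frac{\psi(b)-\psi(a)}{b-a},\qquad \psi[a,b,c]=\frac{\psi[b,c]-\psi[a,b]}{c-a}.
$$

They are symmetric in their arguments and extend continuously to coinciding arguments. The first is the mean of $\psi'$ between $a$ and $b$. The second is a value of $\psi''/2$ on the smallest interval containing $a,b,c$.

## 2 The design problem and its objectives

Let the rows $\mathbf v_1,\dots,\mathbf v_m$ of $A\in\mathbb R^{m\times n}$ be the available experiments. Given a budget $N$ and bounds $0\le\mathbf l\le\mathbf u$, the continuous relaxation of OEDP has the feasible region

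$$
\mathcal P=\Big\{\mathbf x\in\mathbb R^m \;\Big|\; \mathbf l\le\mathbf x\le\mathbf u,\ \sum_i x_i=N\Big\}.
$$

In the terminology of Hendrych et al., the *Optimal Problem* has the information matrix $X(\mathbf x)=A^\top\operatorname{diag}(\mathbf x)A$. The *Fusion Problem* has $X_C(\mathbf x)=C+A^\top\operatorname{diag}(\mathbf x-\mathbf l)A$ with $C\succ0$. In both, one minimizes one of the criteria

$$
f(X)=-\log\det X,\qquad g(X)=\operatorname{Tr}(X^{-p}),\qquad k(X)=\log\operatorname{Tr}(X^{-p}),
$$

where $p>0$. All three take the value $+\infty$ at singular matrices.

## 3 Properties of the objectives

Throughout, $J$ is an open interval, $\varphi\in C^3(J)$ satisfies $\varphi''>0$, and $\psi=\varphi'$. For $X\in\mathbb S^n$ with eigenvalues $\lambda_1,\dots,\lambda_n\in J$, let

$$
F(X)=\operatorname{Tr}\varphi(X)=\sum_i\varphi(\lambda_i).
$$

The choices $\varphi(t)=-\log t$ and $\varphi(t)=t^{-p}$ on $J=(0,\infty)$ give $f$ and $g$.

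Since $F$ is invariant under orthogonal conjugation, it suffices to know its derivatives at diagonal matrices. They are given by a textbook formula (Bhatia, 1997, Chapter V), whose short proof we recall in Appendix A.

**Lemma 1 (Daleckii-Krein).** *The function $F$ is $C^3$. For $X=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $U,V\in\mathbb S^n$,*

$$
D^2F(X)[U,U]=\sum_{i,j}\psi[\lambda_i,\lambda_j]\,U_{ij}^2, \tag{2}
$$

$$
D^3F(X)[U,U,V]=2\sum_{i,j,l}\psi[\lambda_i,\lambda_j,\lambda_l]\,U_{ij}U_{jl}V_{li}. \tag{3}
$$

The coefficients in (2) are means of $\varphi''$, and hence positive. Thus $F$ is convex, and $\|U\|_X:=D^2F(X)[U,U]^{1/2}$ is a norm.

### 3.1 Generalized self-concordance

**Definition 1 (Sun and Tran-Dinh, 2019).** A convex $C^3$ function $F$ is *generalized self-concordant of order $\nu$ with constant $M$* on a set $\mathcal D$ if

$$
|D^3F(X)[U,U,V]|\le M\,\|U\|_X^2\,\|V\|_X^{\nu-2}\,\|V\|_F^{3-\nu}
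$$

for all $X\in\mathcal D$ and $U,V\in\mathbb S^n$. Order $\nu=3$ is ordinary self-concordance.

**Theorem 1.** *For all $p,\alpha>0$, the function $g(X)=\operatorname{Tr}(X^{-p})$ is generalized self-concordant of order $3$ on $\mathcal D_\alpha$ with constant*

$$
M_g=\frac{(p+2)\,\alpha^{p/2}}{\sqrt{p(p+1)}},
$$

*and with no smaller constant.*

The constant (1) equals $n^{1/4}M_g$, so Theorem 1 contains Theorem 4 of Hendrych et al. (2023). To prove it, we bound each coefficient in (3) by three coefficients in (2).

**Lemma 2.** *Suppose that $|\varphi'''|\le M(\varphi'')^{3/2}$ on a subinterval of $J$ containing $a,b,c$. Then*

$$
2\,|\psi[a,b,c]|\le M\sqrt{\psi[a,b]\,\psi[b,c]\,\psi[a,c]}.
$$

*Proof.* By symmetry and continuity, we may assume $a<b<c$. Denote the square root by $s$, and let $\ell$ be the affine function with

$$
\ell(a)=\frac{\psi[b,c]}{s},\qquad \ell(b)=\frac{\psi[a,c]}{s},\qquad \ell(c)=\frac{\psi[a,b]}{s}.
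$$

It exists because $(c-a)\psi[a,c]=(c-b)\psi[b,c]+(b-a)\psi[a,b]$. It is positive on $[a,c]$, and its slope is $-\psi[a,b,c]/s$. We have

$$
\int_a^b\frac{dt}{\ell(t)^2}=\frac{b-a}{\ell(a)\ell(b)}=(b-a)\,\psi[a,b]=\int_a^b\varphi''(t)\,dt.
$$

Hence $\ell$ and $(\varphi'')^{-1/2}$ agree at some point of $(a,b)$. By the same computation, they agree at some point of $(b,c)$. By Rolle's theorem, their derivatives agree at some $\xi\in(a,c)$, that is,

$$
\frac{\psi[a,b,c]}{s}=\frac{\varphi'''(\xi)}{2\,\varphi''(\xi)^{3/2}}.
$$

The right-hand side has absolute value at most $M/2$. $\square$

*Proof of Theorem 1.* Consider first a general $\varphi$. Take $X=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, and suppose that $|\varphi'''|\le M(\varphi'')^{3/2}$ on an interval containing all $\lambda_i$. Define symmetric matrices $K$ and $L$ by

$$
K_{ij}=\sqrt{\psi[\lambda_i,\lambda_j]}\;|U_{ij}|,\qquad L_{ij}=\sqrt{\psi[\lambda_i,\lambda_j]}\;|V_{ij}|.
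$$

By (2), $\|K\|_F=\|U\|_X$ and $\|L\|_F=\|V\|_X$. Formula (3), Lemma 2 and the Cauchy-Schwarz inequality give

$$
|D^3F(X)[U,U,V]|\le M\sum_{i,j,l}K_{ij}K_{jl}L_{li}\le M\,\|K^2\|_F\|L\|_F\le M\,\|U\|_X^2\|V\|_X. \tag{4}
$$

For $\varphi(t)=t^{-p}$ and $0<t\le\alpha$,

$$
\frac{|\varphi'''(t)|}{\varphi''(t)^{3/2}}=\frac{(p+2)\,t^{p/2}}{\sqrt{p(p+1)}}\le M_g.
$$

So (4) holds on $\mathcal D_\alpha$ with $M=M_g$. Equality is attained at $X=\alpha I$ and $U=V=\mathbf e_1\mathbf e_1^\top$. $\square$

Inequality (4) is preserved under affine substitutions. On $\mathcal P$ we have $\lambda_{\max}(X(\mathbf x))\le\operatorname{Tr}X(\mathbf x)\le N\max_i\|\mathbf v_i\|_2^2$, which gives the form of the theorem needed for OEDP.

**Corollary 1.** *The objective $\mathbf x\mapsto\operatorname{Tr}(X(\mathbf x)^{-p})$ is generalized self-concordant of order $3$ on $\{\mathbf x\in\mathcal P\mid X(\mathbf x)\succ0\}$, with the constant $M_g$ for $\alpha=N\max_i\|\mathbf v_i\|_2^2$.*

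**Remark 1.** Inequality (4) says that $\operatorname{Tr}\varphi(X)$ is self-concordant with the same constant as $\varphi$. This is the improvement on Peña and Sendov (2007) stated in Section 1.2. The model case is $\varphi=-\log$, where $(\varphi'')^{-1/2}$ is itself affine and Lemma 2 is an equality with $M=2$. The function $\ell$ fits a model of this kind to $\varphi$ at three points.

**Remark 2.** The original proof starts from the formula $D^2g(X)[U,U]=p(p+1)\operatorname{Tr}(X^{-p}UX^{-1}UX^{-1})$. Take $p=2$, $X=\operatorname{diag}(1,2)$ and $U=\mathbf e_1\mathbf e_2^\top+\mathbf e_2\mathbf e_1^\top$. Then

$$
g(X+tU)=\frac{5+2t^2}{(2-t^2)^2}.
$$

Its second derivative at $0$ is $7/2$, in agreement with (2), whereas that formula gives $15/4$.

### 3.2 Sharpness

**Definition 2.** Let $R$ attain a finite minimum $R^*$ on a set $\mathcal Q$, and let $\Omega^*$ be its set of minimizers there. Then $R$ is *$(c,1/2)$-sharp* on $\mathcal Q$ if $\operatorname{dist}(\mathbf x,\Omega^*)\le c\,(R(\mathbf x)-R^*)^{1/2}$ for all $\mathbf x\in\mathcal Q$.

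**Theorem 2.** *Let $Y(\mathbf x)$ be either $X(\mathbf x)$ or $X_C(\mathbf x)$. Let $\mathcal Q\subseteq\mathcal P$ be a polytope containing a point at which $Y\succ0$. Then each of $f\circ Y$, $g\circ Y$ and $k\circ Y$ is $(c,1/2)$-sharp on $\mathcal Q$ for some $c>0$.*

Theorem 5 of Hendrych et al. (2023) is the case where $\mathcal Q$ is the convex hull of the feasible integer designs with nonsingular information matrix. Here $\mathcal Q$ may also be $\mathcal P$ itself, or the polytope of any branch-and-bound node that contains a nonsingular design.

We use the bound of Hoffman (1952) in the following form. If $\mathcal Q$ is a polytope, $Y$ is affine and $Y^*\in Y(\mathcal Q)$, then there is $H>0$ such that

$$
\operatorname{dist}\big(\mathbf x,\{\mathbf z\in\mathcal Q\mid Y(\mathbf z)=Y^*\}\big)\le H\,\|Y(\mathbf x)-Y^*\|_F\qquad\text{for all }\mathbf x\in\mathcal Q. \tag{5}
$$

*Proof of Theorem 2.* Choose $\alpha$ with $0\preceq Y\preceq\alpha I$ on $\mathcal Q$. Let $F$ be $f$ or $g$, and put $R=F\circ Y$. As a map from $\mathcal Q$ to $(-\infty,+\infty]$, the function $R$ is continuous. It therefore has a minimizer $\mathbf x^*$, and $Y^*:=Y(\mathbf x^*)\succ0$.

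For both criteria $\varphi''$ is decreasing. By (2), $F$ is thus $\mu$-strongly convex on $\mathcal D_\alpha$ with $\mu=\varphi''(\alpha)$. Together with first-order optimality at $\mathbf x^*$, this gives

$$
R(\mathbf x)-R^*\ge\frac\mu2\,\|Y(\mathbf x)-Y^*\|_F^2\qquad\text{for all }\mathbf x\in\mathcal Q,
$$

the case of singular $Y(\mathbf x)$ being trivial. In particular, $\Omega^*=\{\mathbf z\in\mathcal Q\mid Y(\mathbf z)=Y^*\}$. Write $d=\operatorname{dist}(\mathbf x,\Omega^*)$ and $\gamma=\mu/(2H^2)$. By (5), $R(\mathbf x)-R^*\ge\gamma d^2$, which is the claim for $f$ and $g$.

Now let $R=g\circ Y$. Then $R^*>0$, and $k\circ Y=\log R$ has the same minimizers as $R$. Since $\log(1+t)\ge t/(1+t)$ for $t\ge0$,

$$
\log R(\mathbf x)-\log R^*\ge\log\Big(1+\frac{\gamma d^2}{R^*}\Big)\ge\frac{\gamma}{R^*+\gamma\operatorname{diam}(\mathcal Q)^2}\;d^2.
$$

This is the claim for $k$. $\square$

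## 4 Conclusion

The self-concordance of $\operatorname{Tr}(X^{-p})$ follows from that of $t^{-p}$, with the same constant. Rolle's theorem carries the scalar inequality from derivatives to divided differences, and the Cauchy-Schwarz inequality carries it from divided differences to matrices. The Hessian formula used along the way also gives sharpness of all three design criteria on the whole relaxation.

## Appendix A. Derivatives of trace functions

The following argument is standard.

*Proof of Lemma 1.* Let $\varphi$ be a polynomial. Cyclicity of the trace gives $DF(X)[V]=\operatorname{Tr}(\psi(X)V)$. For a monomial $\psi(t)=t^r$, the divided difference $\psi[a,b]$ is the sum of all monomials of degree $r-1$ in $a,b$. Likewise, $\psi[a,b,c]$ is the sum of all monomials of degree $r-2$ in $a,b,c$. Multiplying out $(X+tU)^r$ for diagonal $X$ therefore gives

$$
\psi(X+tU)_{il}=\psi(X)_{il}+t\,\psi[\lambda_i,\lambda_l]\,U_{il}+t^2\sum_j\psi[\lambda_i,\lambda_j,\lambda_l]\,U_{ij}U_{jl}+O(t^3).
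$$

By linearity, this holds for every polynomial $\psi$. Differentiating $\operatorname{Tr}(\psi(X+tU)V)$ at $t=0$ once, with $V=U$, gives (2). Differentiating it twice gives (3).

For general $\varphi$, fix a compact interval $J_0\subset J$ and choose polynomials $\varphi_q\to\varphi$ in $C^3(J_0)$. The formulas just proved, applied to $\varphi_q-\varphi_{q'}$, show that $\operatorname{Tr}\varphi_q$ and its derivatives up to order three are uniformly Cauchy on the matrices with spectrum in the interior of $J_0$. Hence $F$ is $C^3$ there, and (2) and (3) pass to the limit. $\square$
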